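# A learnable representation for weighted context free grammars of full lexical rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear counterpart of Clark's lattice grammars, in which the meet over all bracketings of a string becomes a sum. These are the weighted context free grammars in Chomsky normal form. We show that whenever the matrix of lexical weights has full rank, an equivalent grammar can be learned exactly, in randomised polynomial time, by asking for the weights of polynomially many strings. No trees or equivalence queries are used, and the binary rules may be arbitrarily ambiguous. The class contains all anchored probabilistic grammars. The non-terminals of the learned grammar are defined by finitely many contexts, and they generate an algebra that depends only on the weighted language. It follows that these languages are determined by their strings of polynomial length, and that their equivalence problem is in coRP.

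## 1 Introduction

Suppose that we can find out the probability of any sentence we choose, but are never shown a tree. Can we write down a grammar? Clark [1] proposed that problems of this kind should be approached by defining the representation from the language, using the relation between substrings and contexts. His lattice grammars have a non-associative concatenation, and they combine the results of every bracketing of the input. They can be identified in the limit with polynomial update time [2], as can context free grammars whose non-terminals are given by extended regular expressions in contexts [3]. These results do not bound the total cost of learning by a polynomial in the size of a context free grammar for the target. For unrestricted grammars there are cryptographic obstacles to such a bound [4].

For weighted regular languages the programme is complete. The quotients of the language span a canonical finite dimensional space [5], and this gives a polynomial algorithm using queries [6]. Rank conditions give efficient estimators for hidden Markov models [7]. These methods carry over to context free grammars when trees are supplied [8, 9]. With strings alone much less is known, because each observation is a sum over exponentially many trees. Hsu, Kakade and Liang [10] separate the contributions of different trees in some restricted models. Bailly et al. [11] give a relaxation based on matrix completion. The closest result is that of Clark and Fijalkow [12], who give consistent estimators for probabilistic grammars that are *anchored*, meaning that each non-terminal has a word of its own, and that satisfy further conditions on ambiguity and monotonicity.

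Here we assume only that the lexical weights of the non-terminals are linearly independent, and that exact weights of strings are available. The starting point is that, under this assumption, the outside recursion of the grammar can be written entirely in terms of the weights of strings. The weights of the short strings then confine those of the next length to an affine space of polynomial dimension.

The paper establishes:

1. a randomised polynomial algorithm that learns every grammar of full lexical rank from the weights of strings (Theorem 1);
2. a Myhill–Nerode theorem for these grammars: finitely many contexts define a grammar whose algebra of non-terminals is contained in that of every equivalent grammar (Corollary 1);
3. a polynomial bound on the length of a shortest string that separates two such grammars, and a randomised polynomial test for equivalence (Corollary 2).

## 2 Weighted languages and contexts

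Let $\mathbb K$ be a field of characteristic zero, $\Sigma$ an alphabet of $n$ letters, and $\lambda$ the empty string. A *series* is a function $f:\Sigma^*\to\mathbb K$. Series form an algebra $\mathcal A$ under the product $(fg)(w)=\sum_{uv=w}f(u)g(v)$. The *order* of a series, or of a matrix of series, is the length of a shortest string on which it is non-zero; zero has infinite order. A square matrix of series is invertible iff its value at $\lambda$, its *constant term*, is invertible.

A *polynomial* is a finite linear combination of strings. It is *homogeneous* if these strings have the same length. We evaluate a series at a polynomial by linearity. The *quotient* of $f$ by the context $(l,r)$ is $(l\backslash f/r)(w)=f(lwr)$, and we omit an empty side.

**Definition 1.** *A grammar with $k$ non-terminals consists of a bilinear operation $\circ$ on $\mathbb K^k$, a vector $o_a\in\mathbb K^k$ for each letter, and a linear form $\pi$. It defines the series $S(w)=\pi\phi(w)$, where $\phi(\lambda)=0$, $\phi(a)=o_a$ and, for $|w|>1$,*

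$$\phi(w)=\sum_{u,v\in\Sigma^+:\,uv=w}\phi(u)\circ\phi(v). \tag{1}$$

*The grammar has full lexical rank if the vectors $o_a$ span $\mathbb K^k$.*

Equation 1 is Equation 3 of [1] with a sum in place of the meet. For a probabilistic grammar in Chomsky normal form, $o_a$ lists the probabilities of the rules that produce $a$, the operation $\circ$ holds those of the binary rules, and $\phi(w)$ lists the inside probabilities.

**Theorem 1.** *There is a randomised algorithm which, given $\Sigma$, $\delta>0$ and an oracle for $w\mapsto S(w)$, where $S$ is defined by an unknown grammar of full lexical rank, outputs with probability at least $1-\delta$ a grammar that defines $S$. The number of queries, their lengths and the number of field operations are polynomial in $n$ and $\log(1/\delta)$.*

Some condition on the grammar is needed. A grammar of size $O(j)$ can generate a single unknown binary string of length $j$, and finding that string takes exponentially many queries. Even with full rank we cannot hope to recover the original rules.

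*Example 1.* Give each of $S,A,B,C,D,E$ its own lower case letter, with weight 1. Add $S\to AB$ and $S\to CD$ with weight 1, $A\to CE$ with weight $\alpha$, and $D\to EB$ with weight $1-\alpha$. The series is $s+ab+cd+ceb$ for every $\alpha$.

We now fix a series $S$ with a grammar of full lexical rank. We may assume that **the non-terminals are indexed by $\Sigma$ and the $o_a$ are the unit vectors**. Indeed, let $O:\mathbb K^\Sigma\to\mathbb K^k$ send the unit vector of $a$ to $o_a$, and let $\sigma$ be a right inverse of $O$. The grammar on $\mathbb K^\Sigma$ with operation $\sigma(Ox\circ Ox')$ and form $\pi O$ has inside vectors $\phi'$ satisfying $O\phi'=\phi$.

## 3 The distribution of a letter

By a *distribution* we mean any function $g$ from contexts to $\mathbb K$. The length of a context $(l,r)$ is $|l|+|r|$, and the order of $g$ is the least length of a context on which it is non-zero. We write $g_r$ for the series $l\mapsto g(l,r)$, and define $g_q$ for a polynomial $q$ by linearity. A series $f$ acts on distributions by $(gf)_r=g_rf$.

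Let $H$ be the row of the distributions of the letters, so that $H(l,r)_a=S(lar)$. Let $L(u)$ and $R(v)$ be the matrices of the maps $x\mapsto\phi(u)\circ x$ and $x\mapsto x\circ\phi(v)$. We regard $L$ as a matrix of series, with constant term zero.

**Lemma 1.** *For every polynomial $q$,*

$$H_q=q(\lambda)\pi+H_qL+\sum_{v\in\Sigma^+}H_{v\backslash q}\,R(v). \tag{2}$$

*Proof.* It suffices to take $q$ to be a string $r$ and to evaluate at $l$. If both are empty, the two sides equal $\pi$. Otherwise $S(lar)$ is a sum over the binary trees on $lar$, which we sort by the sibling of the leaf $a$. A tree in which this sibling lies on the left and spans $u$, where $l=l'u$, consists of a tree on $u$ and a tree on $l'\,\square\,r$. Summing over the former gives the leaf $\square$ the value $L(u)o_a$. The $o_b$ are the unit vectors, so by linearity these trees contribute $H(l',r)L(u)o_a$. Siblings on the right give the last sum in the same way. ∎

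This is the familiar outside recursion [13]. What matters is that $H$ is observable, and that the equation is linear in the unknowns $L$ and $R$.

## 4 Short contexts

We first show that linear relations which hold on short strings can be made exact. Let $y_a$ be the series $w\mapsto\phi(w)_a$. It equals $a$ plus longer terms, so $a\mapsto y_a$ extends to an automorphism of $\mathcal A$ that preserves order. Every series therefore has a unique expression

$$f=f(\lambda)+\sum_a(D_af)\,y_a .$$

The order of $f-f(\lambda)$ is one more than the least order of a $D_af$. Call a space of series *stable* if it is closed under all the $D_a$. These operators are used only in the analysis; the learner does not know them.

Note that $L=\sum_aL(a)y_a$, and that each $R(v)$ is a linear combination of the $R(a)$. The next proof is the invariant subspace algorithm of control theory [14], in non-commuting variables.

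**Lemma 2.** *Let $M$ be a matrix with $d$ rows and $g$ a column, with all entries in a stable space $W$ of dimension at most $e$. If $g-Mf$ has order greater than $de$, for a column of series $f$, then $g=Mf'$ for some $f'$ with $f'(\lambda)=f(\lambda)$.*

*Proof.* Let $W_j$ be the space of $h\in W^d$ such that $h-Mx$ has order at least $j$ for some column of series $x$. Expanding $x$ as above, we see that $h\in W_{j+1}$ iff there is a constant vector $c$ with

$$h=Mc+\sum_ah_ay_a,\qquad\text{all } h_a\in W_j.$$

So $W_j$ determines $W_{j+1}$, and the decreasing chain of these spaces is constant from $j=de$ onwards. For $h\in W_{de}$ we can repeat the expansion indefinitely, which gives $h=Mx$ for a column of series $x$. Finally $g-Mf(\lambda)$ has constant term zero, and each $D_a(g-Mf(\lambda))$ lies in $W_{de}$, so it equals some $Mx_a$. Take $f'=f(\lambda)+\sum_ax_ay_a$. ∎

From now on let $m=n^3+n$. The following lemma uses the idea, due to Harju and Karhumäki [15], of treating one of two tapes as the weights of an automaton that reads the other.

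**Lemma 3.** *If $f\in\mathcal A^n$ and $Hf$ has order at least $m$, then $Hf'=0$ for some $f'$ with $f'(\lambda)=f(\lambda)$.*

*Proof.* Put $J=(1-L)^{-1}$, and define rows $T_\lambda=\pi J$ and $T_{ar}=T_rR(a)J$. By Equation 2 and induction, $H_r-T_r$ is a linear combination of the $T_{r'}$ with $|r'|<|r|$. So for each $j$ the $H_r$ and the $T_r$ with $|r|<j$ span the same space over $\mathbb K$.

The *kernel* of a set of rows is the set of columns in $\mathcal A^n$ that they annihilate. Suppose two kernels $Z\subseteq Z'$ have the same space of constant terms. Any $x\in Z'$ then differs from a member of $Z$ by $\sum_ax_aa$, with all $x_a\in Z'$. Repeating this approximates $x$ to every order by members of $Z$, so $x\in Z$. Hence a chain of kernels can decrease strictly at most $n$ times.

Start with an empty set $E$ of strings. Add $\lambda$, or some $ar$ with $r\in E$, for as long as doing so shrinks the kernel $Z$ of $\{T_r:r\in E\}$. The final set is suffix closed and has at most $n$ members, all shorter than $n$. If $x\in Z$, then $T_\lambda x=0$ and $R(a)Jx\in Z$ for every $a$. So $Z$ is annihilated by every $T_r$, and hence by $H$.

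We have $D_bT_\lambda=T_\lambda L(b)$ and $D_bT_{ar}=(D_bT_r)R(a)+T_{ar}L(b)$. Thus the entries of the $T_r$, for $r\in E$, span a stable space of dimension at most $n^2$. For $r\in E$ the series $T_rf$ has order at least $m-(n-1)>n^3$. Lemma 2, with $g=0$, gives the required $f'\in Z$. ∎

## 5 Probes

To solve Equation 2 for $L$ we need to divide by $H$. We do so by an elimination that always uses a shortest available context, in the manner of Cohn's inverse weak algorithm [16, §2.9].

Let $\theta$ be a finite linear combination of contexts. We define $g(\theta)$ by linearity, and write $\theta u$ for the result of appending $u$ to every left side in $\theta$. Let $\theta\backslash g$ be the series $u\mapsto g(\theta u)$.

**Definition 2.** *$\theta$ is a probe if $(Hf)(\theta)=H(\theta)f(\lambda)$ for all $f\in\mathcal A^n$.*

**Lemma 4.** *If $\theta$ is a probe, then $\theta\backslash(Hf)=(\theta\backslash H)f$.*

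*Proof.* Expand $(Hf)(\theta u)$. The terms in which $f$ receives a suffix of $u$ sum to $((\theta\backslash H)f)(u)$. The others sum to $(H\tilde f)(\theta)$, where $\tilde f$ is $f/u$ with its constant term removed. This is zero. ∎

Suppose we have probes $\theta_1,\dots,\theta_t$ and a constant $n\times t$ matrix $\iota$ with $\Gamma\iota=1$, where $\Gamma$ has rows $H(\theta_i)$. Write $\Theta g$ for the column of the $\theta_i\backslash g$, and put

$$A=(\Theta H)\iota-1,\qquad \nu=H\iota(1+A)^{-1},\qquad \Phi=H-\nu\,(\Theta H).$$

The matrix $A$ has constant term zero. We call $\Phi$ the *remainder*. Lemma 4 gives

$$\Theta\nu=1,\qquad\Theta\Phi=0,\qquad\Phi\iota=0,\qquad Hf=\nu\,\Theta(Hf)+\Phi f. \tag{3}$$

**Definition 3.** *These data, together with integers $d_1,\dots,d_t$, form a frame if for each $i$ the contexts in $\theta_i$ have length at most $d_i$, and both $\nu_i$ and $\Phi$ have order at least $d_i$.*

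The empty frame has $t=0$ and $\Phi=H$.

**Lemma 5.** *(a) If $\Phi$ has order at least $m$, then $\Phi=0$.*

*(b) Suppose $\Phi$ has finite order $d$, and $\Phi(l,r)\neq0$ with $|l|+|r|=d$. Then the frame can be extended by $d_{t+1}=d$ and*

$$\theta_{t+1}=(l,r)-\sum_{i\le t}\ \sum_{l=l'u}\nu_i(l',r)\,\theta_iu. \tag{4}$$

*Proof.* (a) We have $\Phi=HF$ for a matrix $F$ with constant term $1-\iota\Gamma$. Lemma 3, applied to each column, gives $F'$ with the same constant term and $HF'=0$. By Equation 3, $\Phi(F'+\iota\Gamma)=0$, and the second factor is invertible.

(b) Write $\theta$ for $\theta_{t+1}$. For every distribution $g$ we have $g(\theta)=(g-\nu\,\Theta g)(l,r)$. Since $\Phi$ vanishes on shorter contexts,

$$(Hf)(\theta)=(\Phi f)(l,r)=\Phi(l,r)f(\lambda).$$

So $\theta$ is a probe. The row $\gamma=H(\theta)=\Phi(l,r)$ is non-zero and satisfies $\gamma\iota=0$. Choose $x$ with $\gamma x=1$, and append the column $x-\iota\Gamma x$ to $\iota$. This preserves the equation $\Gamma\iota=1$.

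A non-zero term in Equation 4 has $d_i\le|l'|+|r|$, so its contexts have length at most $d_i+|u|\le d$.

Finally, each column $g$ of the new $\nu$ or the new $\Phi$ has the form $Hf$. Its image under the old $\Theta$ is the $i$th unit vector if $g$ is the new $\nu_i$ with $i\le t$, and is zero otherwise. By Equation 3 for the old frame, $g$ equals $\nu_i+\Phi f$ in the first case and $\Phi f$ in the second. So it has the required order. ∎

We use only frames obtained from the empty frame in this way. Such a frame has $t\le n$, and all $d_i<m$. Its probes use at most $n$ different right sides, so we can write $\theta_i=\sum_r(p_{i,r},r)$ with at most $n^2$ polynomials $p_{i,r}$ in all.

These polynomials may have exponentially many terms, but they have small descriptions. Consider the span of all their right quotients. After an extension it lies within the span of the old space, the prefixes of $l$, and the $p_{i,r}u$ with $u$ a substring of $l$. So its dimension grows by at most $m+n^2m^2$ at each step. A polynomial whose right quotients span $e$ dimensions is given by a weighted automaton with $e$ states, and its two-sided quotients span at most $e^2$ dimensions. We store polynomials as minimal automata. Products, quotients and linear dependencies can then be computed with polynomially many operations [17].

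## 6 The representation

Fix a frame for $S$. Fix also a frame for the reversal of $S$, which again has full lexical rank, and read its contexts backwards. Every construction below has a mirror image using this second frame, which we mark with a prime. The two will be used alternately: one shortens the right context while lengthening the left, and the other does the opposite.

Let $\mathcal F$ be the least space of polynomials that is closed under quotients and homogeneous components, and contains:

- $\lambda$, the letters and the polynomials $p_{i,r}$;
- the strings $br$, where $b\in\Sigma$ and $r$ is a suffix of a right side used by a probe;
- the corresponding polynomials and strings for the second frame.

Let $\mathcal G$ be the span of the products of two members of $\mathcal F$. It contains $\mathcal F$ and has the same closure properties. Degrees are at most $m$ in $\mathcal F$ and at most $2m$ in $\mathcal G$. By the previous section, $d=\dim\mathcal G$ is bounded by a fixed polynomial in $n$.

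Choose non-empty strings $v_1,\dots,v_s$, with $s\le d^2$, such that the operators $q\mapsto v_j\backslash q$ on $\mathcal G$ span those of all non-empty strings. For a tuple $c$ of constant $n\times n$ matrices $c_1,\dots,c_s$, put

$$Q_q=H_q-q(\lambda)\pi-\sum_jH_{v_j\backslash q}\,c_j\qquad(q\in\mathcal G).$$

The right sides of the probes lie in $\mathcal G$, so $\Theta Q$ is defined. Let $B$ be $\Theta Q$ with its constant term removed. Consider the equations

$$\nu_q=H_q\iota-\nu_qA, \tag{5}$$

$$H_q=q(\lambda)\pi+\sum_jH_{v_j\backslash q}\,c_j+\nu_qB. \tag{6}$$

Equation 5 always holds. We say that $c$ is *valid below $N$* if Equation 6 holds at every string $l$, for every homogeneous $q\in\mathcal G$ with $|l|+\deg q<N$. This is an affine condition on $c$.

**Lemma 6.** *(a) If $\Phi$ has order at least $N$, then some $c$ is valid below $N+1$.*

*(b) If $\Phi=0$ and $c$ is valid below $N_0=3m+1+d(dn+1)$, then Equation 6 holds everywhere.*

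*Proof.* (a) By Lemma 1 some $c$ gives $Q_q=H_qL$ for all $q\in\mathcal G$. Then $B=(\Theta H)L$, and the two sides of Equation 6 differ by $\Phi_qL$. Since $L$ has constant term zero, $\Phi L$ has order at least $N+1$.

(b) Equation 2 gives $D_aH_q=H_qL(a)+\sum_v(D_aH_{v\backslash q})R(v)$. By induction on the degree of $q$, the constants and the entries of the $H_q$, for $q\in\mathcal G$, span a stable space. It has dimension at most $dn+1$ and contains the entries of the $Q_q$.

Now $\nu_qB=H_qf$, where $f=\iota(1+A)^{-1}B$ has constant term zero. Each $Q_q-H_qf$ has order at least $N_0-2m>d(dn+1)$. Apply Lemma 2 column by column, with one row for each member of a basis of $\mathcal G$. We obtain $f'$ with constant term zero such that $Q_q=H_qf'$ for all $q\in\mathcal G$. Then $B=(\Theta H)f'$, and since $\Phi=0$ we have $\nu_qB=H_qf'=Q_q$. ∎

We now turn these equations into a grammar. For $p\in\mathcal F$ and $q\in\mathcal G$ we introduce unknown rows of series $X_{p,q}$ and $V_{p,q}$. They are indexed by homogeneous bases and extended bilinearly. Their *true values* are

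$$X_{p,q}(w)=H_q(pw),\qquad V_{p,q}(w)=\nu_q(pw).$$

Thus the true $X_{p,q}(w)_a$ is $S(pwaq)$. In the mirror image, the true $X'_{p,q}(w)_a$ is $S(pawq)$, with $p\in\mathcal G$ and $q\in\mathcal F$. The *size* of any of these values is $\deg p+|w|+\deg q+1$.

For homogeneous $p\in\mathcal F$, closure under quotients lets us write $\sum_uu\otimes(u\backslash p)=\sum_hp_h\otimes\bar p_h$. Here $p_h,\bar p_h\in\mathcal F$ are homogeneous, and their degrees sum to $\deg p$. For $C=A$ or $C=B$, and $w\neq\lambda$, the quantity $(\nu_qC)(pw)$ expands as

$$[C]=\sum_{w_1,w_2\in\Sigma^+:\,w_1w_2=w}V_{p,q}(w_1)\,C(w_2)+\sum_hV_{p_h,q}(\lambda)\,C(\bar p_hw).$$

Evaluating Equations 6 and 5 at $pw$ therefore gives the rules

$$X_{p,q}(w)=\sum_jX_{p,\,v_j\backslash q}(w)\,c_j+[B],\qquad V_{p,q}(w)=X_{p,q}(w)\,\iota-[A]. \tag{7}$$

It remains to express $A$ and $B$ in the unknowns. For $\bar p\in\mathcal F$, a letter $a$ and a string $u$, row $i$ of $C(\bar pau)$ is by definition a linear combination of the numbers $S(p_{i,r}\,\bar p\,au\,br')$, with $r'$ a suffix of $r$. We replace each such number by

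$$X'_{p_{i,r}\bar p,\ br'}(u)_a. \tag{8}$$

For homogeneous $\bar p$, the values introduced here have size at most $d_i+\deg\bar p+|au|+1$. Their coefficients are affine in $c$. The terms that involve $c$ come from a proper suffix $r'$, so their size is strictly less than this bound.

A *parameter vector* $\xi$ consists of $c$, $c'$ and values at $\lambda$ for all the unknowns. Given $\xi$, the rules (7), with the substitution (8), and their mirror images determine every other value. The recursion is first on $|w|$, then on $\deg q$, with $X$ before $V$. Define $S_\xi(\lambda)=0$ and $S_\xi(wa)=X_{\lambda,\lambda}(w)_a$.

The series $S_\xi$ has a grammar of size polynomial in $n$. Take as non-terminals the letters, $S_\xi$, and the restrictions to non-empty strings of the entries of the unknowns and of the series $w\mapsto C(\bar pw)$, together with their mirror images. Each is a linear combination of letters, products of two non-terminals, and non-terminals earlier in the recursion. Substituting for terms of the last kind gives the form of Definition 1.

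**Definition 4.** *$\xi$ is $N$-correct if $c$ and $c'$ are valid below $N$, and its values at $\lambda$ of size at most $N$ are true.*

**Lemma 7.** *Suppose both remainders have order at least $N$. Then the $N$-correct vectors form a non-empty affine space, and:*

*(a) for each $\xi$ in it, $S_\xi$ agrees with $S$ on strings of length at most $N$;*

*(b) for each $w$ of length $N+1$, $S_\xi(w)$ is an affine function on it;*

*(c) for some $\xi$ in it, $S_\xi$ also agrees with $S$ on strings of length $N+1$;*

*(d) if $N\ge N_0$, then for each $\xi$ in it all values are true, and so $S_\xi=S$.*

*Proof.* We show, following the recursion, that all values of size $\ell\le N$ are true. The true values satisfy the rules at these sizes, so it suffices to check the right hand sides. The explicit $X$ terms in Equation 7 have size at most $\ell$ and come earlier.

Every other term is the product of the $i$th entry of a $V$ value, of some size $\ell_1<\ell$, with row $i$ of a value of $A$ or $B$. The first factor is true. Since $\nu_i$ has order at least $d_i$, this factor is zero unless $\ell_1>d_i$. In that case the second factor uses earlier values of size at most

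$$d_i+(\ell-\ell_1)+1\le\ell,$$

which are true as well. The mirror rules behave in the same way, and this proves (a).

For (b), apply the same analysis to an $X$ value of size $N+1$. In the first sum of Equation 7, true values are multiplied by the $c_j$. In $[B]$ all first factors are true. Where one of them is non-zero, the second factor is a combination of earlier $X'$ values of size at most $N+1$. Among these, only values of size at most $N$, which are true, have coefficients that depend on $c$. By induction, all $X$ and $X'$ values of size $N+1$ are affine in $\xi$.

By Lemma 6(a) there is an $(N+1)$-correct vector. It is also $N$-correct, and the proof of (a) applies to it with $N+1$ in place of $N$. This gives non-emptiness and (c).

For (d), both remainders vanish by Lemma 5(a). All values at $\lambda$ have size at most $3m+1$, so they are true. By Lemma 6(b) the true values satisfy every rule. ∎

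## 7 Learnability

The learner builds grammars $G_1,G_2,\dots$, where $G_N$ agrees with $S$ on all strings of length at most $N$. It uses $G_N$ only as a source of numbers, so $G_{N+1}$ does not contain a copy of it and the sizes stay bounded. This pattern of bootstrapping follows Impagliazzo and Wigderson [18].

We need one randomised tool. A function on $\Sigma^j$ extends multilinearly to products $z_1\cdots z_j$ of linear combinations of letters.

**Lemma 8.** *Suppose we can evaluate the multilinear extension of $g:\Sigma^j\to\mathbb K^M$. With error probability at most $\delta$, and work polynomial in $n$, $j$, $M$ and $\log(1/\delta)$, we can find at most $M$ strings whose images span the same space as $g(\Sigma^j)$.*

*Proof.* The case $j=0$ is trivial. Otherwise choose all coefficients of the $z_i$ at random from $\{1,\dots,2j\}$. If the current span is too small, then $g(z_1\cdots z_j)$ falls outside it with probability at least $1/2$, by the Schwartz–Zippel lemma [19]. When it does, multilinearity lets us replace the $z_i$ by letters, one at a time, while remaining outside. Add the resulting string. Stop after $O(\log(M/\delta))$ consecutive unsuccessful trials. ∎

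Given $G_N$, we can compute $S(p)$ for any polynomial $p$ of degree at most $N$ that is presented by an automaton. To do so, run the inside algorithm on the product of the grammar and the automaton, one length at a time.

We can then compute $\nu_q(p)$, $\Phi_q(p)$ and both sides of Equation 6 at $p$, whenever $p$ and $q$ are homogeneous with $\deg p+\deg q<N$. For $\nu$ we apply Equation 5 by dynamic programming over a homogeneous basis of the right quotients of $p$. In each product we skip the terms in which $\nu_i$ is evaluated on contexts shorter than $d_i$, since these are zero. As in Lemma 7, the remaining terms involve only strings of length at most $N$. All of this takes polynomially many operations, and it applies in particular to products of linear combinations of letters.

*Proof of Theorem 1.* Query the letters, and let $G_1$ be a grammar with those weights and no binary rules. Start with two empty frames. For $N=1,2,\dots$, proceed as follows.

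1. Use Lemma 8 to search the contexts of length less than $N$, in order of length, for one where the remainder is non-zero. If there is one, extend the frame by Lemma 5(b) and repeat. Do this for both frames. Their remainders now have order at least $N$.

2. Construct $\mathcal F$, $\mathcal G$ and the rules of Section 6. Compute the true values at $\lambda$ of size at most $N$. Each instance of Equation 6 is a system of affine equations in $c$. Apply Lemma 8 to their coefficients to obtain a small system equivalent to validity below $N$, and do the same for $c'$. This yields an affine basis $\xi_0,\dots,\xi_M$ of the $N$-correct vectors.

3. If $N\ge N_0$, for the current value of $d$, output the grammar for $S_{\xi_0}$.

4. Otherwise apply Lemma 8 to the function
$$g(w)=\bigl(S_{\xi_i}(w)-S_{\xi_0}(w)\bigr)_{1\le i\le M},\qquad w\in\Sigma^{N+1}.$$
Query $S$ on the strings found. Solve a linear system for an $N$-correct $\xi$ such that $S_\xi$ matches the answers, and let $G_{N+1}$ be its grammar.

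Assume that no use of Lemma 8 errs. The system in step 4 is linear by Lemma 7(b), and the vector $\xi^*$ of Lemma 7(c) solves it. For any solution $\xi$, the difference $S_\xi(w)-S_{\xi^*}(w)$ is a fixed linear form in $g(w)$. This form vanishes on a spanning set, so the difference vanishes on all of $\Sigma^{N+1}$. Together with Lemma 7(a), this shows that $G_{N+1}$ agrees with $S$ up to length $N+1$. The output of step 3 defines $S$ by Lemma 7(d).

The quantities $d$, $M$ and $N_0$, and the sizes of all the grammars, are bounded by fixed polynomials in $n$. Each frame is extended at most $n$ times. So there are polynomially many uses of Lemma 8, and we divide $\delta$ among them. If an error leads to an impossible step, or to a run longer than the polynomial bound, the algorithm halts with an arbitrary output. ∎

The algorithm examines field elements only by testing for zero. Over $\mathbb Q$ we can therefore store numbers as straight-line programs and test them modulo random primes [20]. It then runs in randomised polynomial time in the usual sense, measured in $n$ and the bit length of the answers, with the output weights given as straight-line programs.

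## 8 Power of the representation

### 8.1 Context free grammars

An anchored grammar has full lexical rank, since the vector of an anchor is a non-zero multiple of a unit vector. Any grammar becomes anchored if we add one new word for each non-terminal, and this leaves the weights of the old strings unchanged. So the condition places no restriction on ambiguity or recursion.

Anchors are far from necessary. If there are at least as many words as non-terminals, almost every choice of lexical weights has full rank, even when every word belongs to every category. The condition does fail if some non-terminal has no lexical rule at all.

### 8.2 Canonical forms

Call a subalgebra of $\mathcal A$ *rationally closed* if it contains the inverse of each of its invertible members. Let $\mathfrak A(S)$ be the least such algebra that contains the letters and all quotients of $S$. It is defined from the weighted language alone, as the syntactic concept lattice is from a language. For a grammar $G$, let $\mathfrak A(G)$ be the least such algebra that contains the letters and the series of the non-terminals.

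**Corollary 1.** *If $S$ has a grammar of full lexical rank, then it has a grammar $G^*$, of size polynomial in $n$, such that*

$$\mathfrak A(G^*)=\mathfrak A(S)\subseteq\mathfrak A(G)$$

*for every grammar $G$ that defines $S$. In particular, the letters and finitely many quotients of $S$ generate all its quotients by rational operations.*

*Proof.* The identities

$$a\backslash(fg)=(a\backslash f)g+f(\lambda)(a\backslash g),\qquad a\backslash(f^{-1})=-f(\lambda)^{-1}(a\backslash f)f^{-1},$$

and their mirror images, show that a rationally closed algebra is closed under quotients as soon as it contains the one-letter quotients of its generators. So $\mathfrak A(S)$ is closed under quotients.

The vector $\mathbf y$ of the non-terminal series of $G$ satisfies $a\backslash\mathbf y=o_a+(a\backslash\mathbf y)\circ\mathbf y$. This is a linear system for $a\backslash\mathbf y$ whose matrix has the identity as its constant term, so Gaussian elimination solves it inside $\mathfrak A(G)$. Right quotients are symmetric. Hence $\mathfrak A(G)$ is closed under quotients and contains $\mathfrak A(S)$.

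Let $G^*$ be the grammar of Lemma 7(d). Its non-terminals have their true values, which are obtained from $S$ by quotients and rational operations. So $\mathfrak A(G^*)\subseteq\mathfrak A(S)$. These finitely many expressions use finitely many quotients. ∎

This is a linear version of the finite context property of [1, §7.2]. There it is a hypothesis on the grammar; here it follows from the rank of the lexicon.

### 8.3 Equivalence

Whether two probabilistic grammars define the same distribution is a question that is not known to be decidable in general [21].

**Corollary 2.** *There is a polynomial $\beta$ such that two grammars of full lexical rank, with $k$ and $k'$ non-terminals, define the same series iff they agree on all strings of length at most $\beta(k+k')$. For rational weights, their equivalence problem is in coRP.*

*Proof.* Choose at most $k+k'$ letters whose pairs of lexical vectors span all such pairs. Both grammars have full lexical rank on this smaller alphabet, and by multilinearity they are equivalent iff they are equivalent there. So we may assume $n\le k+k'$.

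Let $\beta$ be an increasing polynomial that bounds $N_0$, and suppose the series agree up to that length. Fix random choices for which the learner, run on the first series, makes no error in Lemma 8. On the second series it receives the same answers and performs the same computation. Its output therefore defines both series.

To test equivalence, evaluate both grammars, for each $j\le\beta(k+k')$, on a random product $z_1\cdots z_j$ as in Lemma 8. Equation 1 does this in polynomial time, with numbers of polynomial bit length. A difference at length $j$ is detected with probability at least $1/2$. ∎

## 9 Conclusion

When the lexicon has full rank, the weights of strings are enough to learn a context free grammar exactly and in polynomial time, however ambiguous it is. As the approach of [1] suggests, the learner succeeds by constructing a representation defined by the language, without trying to recover the rules that generated it.

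The result has limits. The learned grammar may have negative weights and need not assign the original trees. The polynomial bounds have large degree. The algorithm needs exact weights, and we have not analysed its sensitivity to the errors that arise when probabilities are estimated from a sample. The estimators of [12], for a smaller class, do work from samples and do recover trees.

Finally, we do not know whether the rank condition can be dropped from the finiteness statement in Corollary 1. If it can, then every weighted context free language has a grammar defined by finitely many of its own contexts.
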